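# A Sharp Random Walk Bound for Nested Budgets of Uncertainty in Dynamic Pricing and Inventory Control

Claude

*Autonomous unpublished manuscript*

## Abstract

In the robust fluid model of Adida and Perakis, a budget of uncertainty function limits the cumulative deviation of demand at every date. Random demand usually exceeds these limits. We ask how likely a robust plan is to succeed nevertheless, over the whole horizon. Suppose that the deviations have independent fair signs in $n$ periods, with magnitudes independent of the signs, and that the budget at the end of period $k$ is a whole number $b_k$ of periods. We determine the smallest probability, over all half-lengths and magnitudes, that the inventory never departs from its nominal value by more than the protection level. It equals the probability $\pi$ that a simple random walk started from $1/2$ stays within the bounds $\pm b_k$. This holds for every $n$ and every such budget, even for the lower protection level obtained by using all the nested budget constraints together. The worst-case probability of a backorder lies between $(1-\pi)/2$ and $1-\sqrt\pi$. The upper bound extends to dependent, asymmetric deviations with conditional mean zero, if the stock is raised by twice the largest possible deviation in one period.

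## 1 Introduction

### 1.1 Motivation

Adida and Perakis [1] study a firm that sets prices and production rates in continuous time and allows no backorders. The demand intercept may deviate from its forecast within a given half-length $\hat\alpha(t)$. The scaled deviation $z$ must satisfy
$$\int_0^t|z(s)|\,ds\le\Gamma(t)\qquad\text{for all }t. \tag{1}$$
The robust plan keeps the nominal inventory above a protection level computed from $\hat\alpha$ and $\Gamma$.

In [1], the cost of this protection is computed for several functions $\Gamma$. Its benefit is not quantified, and the uncertainty set itself does not reveal it. If $z$ takes the values $\pm1$ at random, then (1) fails with certainty as soon as $\Gamma(t)<t$. Moreover, a plan with no backorders must succeed at all dates, so a guarantee for a single date is not enough.

This paper determines the guarantee that a budget *function* provides. Informally, the plan is as safe as if the absolute value in (1) stood outside the integral, whatever the shape of $\hat\alpha$.

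### 1.2 Some Related Literature and Contributions

Bertsimas and Sim [6] introduced budgets of uncertainty. For independent symmetric noise, they bound the probability of violating one constraint by a binomial tail that does not depend on the half-lengths. Bertsimas, den Hertog and Pauphilet [5] give exponential bounds for general uncertainty sets. Summing such bounds over the periods ignores the fact that successive inventory levels share most of their noise. Time-dependent budgets are due to Bertsimas and Thiele [7], and Bienstock and Özbay [8] compute worst cases over the resulting nested sets. Mamani, Nassiri and Wagner [17] build uncertainty sets for inventory problems from limit theorems.

In probability, Howard et al. [14] give exponential bounds that hold uniformly in time, and Bentkus [3] compares bounded martingales with Bernoulli sums. Exact bounds are known for the *endpoint* of a symmetric walk with bounded steps. Dzindzalieta, Juškevičius and Šileikis [10] derive them from results in extremal set theory, including Katona's intersection theorem [15]. Katona's theorem also yields the single-date case of our Theorem 1. Lower bounds on the concentration of signed sums are known as reverse Littlewood–Offord inequalities; see [13].

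Our main proof borrows the step that splits a chain of length $m$ into chains of lengths $m+1$ and $m-1$. This step is due to de Bruijn, van Ebbenhorst Tengbergen and Kruyswijk [9], and Kleitman [16] applied it to signed sums. What we add is a class of centered chains that is preserved both by splitting and by shortening. To our knowledge, the resulting inequality for whole trajectories is new.

Our contributions are as follows.

1. For every finite horizon and every sequence of integer budgets, we find the exact minimum, over all weights, of the probability that all partial sums of a random signed sum stay within their protection levels (Theorem 1).
2. We transfer this result to the fluid model under symmetric noise. For integer budgets it determines the worst-case backorder probability up to a term of second order (Theorem 2). The same guarantee holds for a protection level that can be much lower than the one used in [1].
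3. We extend the backorder bound to dependent and asymmetric noise with conditional mean at most zero, at the cost of a small additional stock (Theorem 3). We also show that the half-lengths must be fixed in advance.
4. We apply the results to linear budgets and to unbounded horizons, and we show that the cumulative effective budget of [1] does not measure protection.

### 1.3 Structure of the Paper

Section 2 fixes the notation, and Section 3 describes the protection levels and the noise. Section 4 proves the main results. Section 5 treats more general noise. Section 6 discusses the choice of the budget and gives numerical results, and Section 7 concludes.

## 2 Notations and Definitions

The budget constraints of [1] are separate for each product, so we fix one product and omit its index.

**Inputs**

- $[0,T]$: time horizon, divided into $n$ periods $(t_{k-1},t_k]$, where $t_k=k\delta$ and $\delta=T/n$;
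- $\hat\alpha(t)$: half-length of the interval for the demand intercept;
- $\Gamma(t)$: budget of uncertainty, with effective budget $G(t)=\min\{t,\Gamma(t)\}$;
- $z(t)\in[-1,1]$: scaled deviation, so that demand is $\alpha(t)+\hat\alpha(t)z(t)-\beta(t)p(t)$.

**Outputs**

- $I(t)$: nominal inventory under prices and production rates chosen at time $0$;
- $X(t)=\int_0^t\hat\alpha(s)z(s)\,ds$: cumulative deviation;
- $I(t)-X(t)$: realized inventory.

**Definitions**

Throughout, $\xi_1,\xi_2,\dots$ are independent uniform signs, $S_0=0$ and $S_k=\xi_1+\dots+\xi_k$. For nonnegative integers $b=(b_1,\dots,b_n)$, let
$$\pi(b)=P\big(|S_{k-1}+\tfrac12|\le b_k\ \text{ for }k=1,\dots,n\big).$$

If some $b_k$ is zero, then $\pi(b)=0$. Otherwise, consider the level $|S_{k-1}+\frac12|+\frac12$. It starts at $1$, moves from $1$ to $1$ or $2$, and moves from $\ell\ge2$ to $\ell\pm1$. Let $N_k(\ell)$ count the paths that have respected the first $k$ bounds and are at level $\ell$. Then $N_1(1)=1$, $N_1(\ell)=0$ for $\ell\ge2$, and
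$$N_{k+1}(\ell)=\begin{cases}N_k(\ell-1)+N_k(\ell+1)&\text{if }1\le \ell\le b_{k+1},\\ 0&\text{if }\ell>b_{k+1},\end{cases} \tag{2}$$
with the convention $N_k(0)=N_k(1)$. Hence $\pi(b)=2^{1-n}\sum_{\ell\ge1}N_n(\ell)$ can be computed in $O(n^2)$ arithmetic operations.

## 3 The Protection Levels and a Demand Noise Model

### 3.1 Two Protection Levels

We keep the conditions that [1] imposes on the growth of the budget.

**Assumption 1.** The function $\hat\alpha$ is positive, bounded and measurable. The function $\Gamma$ is nonnegative, and $0\le\Gamma(t)-\Gamma(s)\le t-s$ for $s\le t$.

For a bounded measurable function $w\ge0$, define
$$J^*[w](t)=\sup\Big\{\int_0^t w\zeta:\ 0\le\zeta\le1,\ \int_0^s\zeta\le\Gamma(s)\text{ for all }s\le t\Big\},$$
and write $J^*=J^*[\hat\alpha]$. A plan has no backorders for any $z$ satisfying (1) if and only if $I\ge J^*$. The quantity $J^*[w]$ is monotone in $w$. Extending $\zeta$ by zero, or restricting it, shows that
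$$0\le J^*[w](t)-J^*[w](s)\le\int_s^t w\qquad(s\le t). \tag{3}$$

The protection level $J(t)$ of [1, Section 4.3] is the same supremum for $w=\hat\alpha$, with the budget imposed only at $s=t$. Both levels depend on the data alone, so $J^*$ can replace $J$ in the robust formulation.

**Proposition 1.** *We have $J^*\le J$, with equality if $\hat\alpha$ is nondecreasing. If $G$ is concave and positive on $(0,T]$, then*
$$J(t)\le\frac{G(t)}{G(G(t))}\,J^*(t)\qquad(0<t\le T),$$
*and no smaller factor is valid for all $\hat\alpha$.*

*Proof.* The first inequality is clear. If $\hat\alpha$ is nondecreasing, the indicator of $[t-G(t),t]$ attains $J(t)$. Its integral up to $s$ is $\max\{0,G(t)-(t-s)\}\le G(s)$, so it is feasible for $J^*(t)$.

Let $\lambda=G(t)/G(G(t))\ge1$. If $\zeta$ is feasible for $J(t)$, then
$$\int_0^s\zeta\le\min\{s,G(t)\}\le\lambda G(s).$$
The last step uses concavity when $s\le G(t)$ and monotonicity otherwise. Thus $\zeta/\lambda$ is feasible for $J^*(t)$. As $\hat\alpha$ tends to the indicator of $[0,G(t)]$, the two levels tend to $G(t)$ and $G(G(t))$. □

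For example, when $G(t)=\sqrt t$ for $t\ge1$, the factor is $t^{1/4}$.

### 3.2 Symmetric Noise

**Assumption 2.** In period $k$, $z(t)=\xi_k\,m(t)$, where $m$ is a measurable process with values in $[0,1]$ that is independent of $(\xi_1,\dots,\xi_n)$.

This includes deviations that are constant in each period, independent across periods and symmetric, as in [6]. The magnitudes may be dependent. We do *not* require (1).

We study two quantities:
$$Q_n(\Gamma)=\inf P\big(|X(t)|\le J^*(t)\text{ for all }t\le T\big),$$
$$R_n(\Gamma)=\sup P\big(X(t)>J^*(t)\text{ for some }t\le T\big).$$
The infimum and supremum run over all $\hat\alpha$ and $z$ that satisfy Assumptions 1 and 2.

The first is the guaranteed probability that the inventory stays in the band predicted by the robust model. The second is the worst-case backorder probability of a plan that sits on its protection level. It bounds the backorder probability of every robust plan.

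## 4 A Guarantee over the Whole Horizon

### 4.1 A Discrete Problem

Fix weights $a_1,\dots,a_n\ge0$ and nonnegative integers $b_1,\dots,b_n$. Write $a(C)=\sum_{j\in C}a_j$. A set $C\subseteq\{1,\dots,k\}$ is *admissible at $k$* if
$$|C\cap\{1,\dots,j\}|\le b_j\qquad\text{for all }j\le k.$$
Let $\Phi_k$ be the largest weight of a set admissible at $k$, and let $W_k=\sum_{j\le k}a_j\xi_j$.

**Theorem 1.** *For all weights and budgets as above,*
$$P\big(|W_k|\le\Phi_k\text{ for }k=1,\dots,n\big)\ \ge\ \pi(b).$$
*For every $b$, equality holds at $a=(\frac12,1,\dots,1)$.*

We will exhibit enough sign vectors that satisfy all $n$ inequalities, by arranging them in chains.

### 4.2 Preliminary Results

The *value* of $x\in\{-1,1\}^k$ is $\sum_{j\le k}a_jx_j$. The inequalities in Theorem 1 do not change when all signs are reversed, so we count *classes* $\{x,-x\}$. There are $2^{k-1}$ classes at time $k$. The class of $x$ has two *children* at time $k+1$, namely the classes of $(x,+)$ and $(x,-)$. Distinct classes have distinct children.

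A *chain* of length $m\ge1$ at time $k$ is a sequence $x^1,\dots,x^m\in\{-1,1\}^k$ of vectors from distinct classes whose values satisfy $y_1\le\dots\le y_m$. Its *center* and its *half-gaps* are
$$\kappa=\frac{y_1+y_m}2,\qquad \sigma_r=\frac{y_{r+1}-y_r}2\quad(1\le r<m).$$
The chain is *covered* by a set $C\subseteq\{1,\dots,k\}$ of $m$ indices if the $m$ numbers $|\kappa|,\sigma_1,\dots,\sigma_{m-1}$ can be assigned to distinct indices $j\in C$ so that each is at most its $a_j$. In that case
$$|y_r|\le|\kappa|+\sigma_1+\dots+\sigma_{m-1}\le a(C)\qquad\text{for all }r. \tag{4}$$

The reversed chain $-x^m,\dots,-x^1$ has the same classes and the same half-gaps in reverse order, and its center is $-\kappa$. We may therefore assume $\kappa\ge0$ whenever convenient.

**Lemma 1 (Shortening).** *From a chain of length $m\ge2$ covered by $C$, one can delete one vector so that the remaining chain is covered by a subset of $C$.*

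*Proof.* Assume $\kappa\ge0$ and delete $x^m$. The half-gap $\sigma_{m-1}$ disappears, and the center becomes $\kappa-\sigma_{m-1}$. Its absolute value is at most $\max\{\kappa,\sigma_{m-1}\}$, so one of the two released indices covers it. □

**Lemma 2 (Splitting).** *Consider a chain of length $m$ at time $k<n$, covered by $C$. The $2m$ children of its classes can be partitioned into a chain of length $m+1$ and, if $m\ge2$, a chain of length $m-1$. Each is covered by a subset of $C\cup\{k+1\}$.*

*Proof.* Assume $\kappa\ge0$ and put $a=a_{k+1}$. If $m=1$, the chain $(x^1,-),(x^1,+)$ has center $\kappa$ and half-gap $a$, as required. Now let $m\ge2$ and $\sigma=\sigma_{m-1}$.

*Case 1: $\kappa\le\sigma$.* Take the two chains
$$(x^1,-),\dots,(x^m,-),(x^m,+)\qquad\text{and}\qquad(x^1,+),\dots,(x^{m-1},+).$$
The first has values $y_1-a,\dots,y_m-a,y_m+a$. Its center is $\kappa$ and its half-gaps are $\sigma_1,\dots,\sigma_{m-1},a$, so $C\cup\{k+1\}$ covers it.

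The second has half-gaps $\sigma_1,\dots,\sigma_{m-2}$ and center $\kappa-\sigma+a\in[-\sigma,a]$. The half-gaps keep their indices. The center is covered either by the index of $\sigma$ or by $k+1$.

*Case 2: $\kappa>\sigma$.* Take the two chains
$$-(x^m,-),\ (x^1,+),\dots,(x^m,+)\qquad\text{and}\qquad(x^1,-),\dots,(x^{m-1},-).$$
The first has values $a-y_m,\ y_1+a,\dots,y_m+a$. Its half-gaps are $\kappa,\sigma_1,\dots,\sigma_{m-1}$, which are nonnegative, and its center is $a$. Again $C\cup\{k+1\}$ covers it.

The second has half-gaps $\sigma_1,\dots,\sigma_{m-2}$ and center $\kappa-\sigma-a\in[-a,\kappa]$. This center is covered either by the index of $\kappa$ or by $k+1$.

In both cases every child is used exactly once. □

### 4.3 Solution of the Discrete Problem

*Proof of Theorem 1.* For the inequality we may assume that all $b_k\ge1$. We construct, for each $k$, a collection of chains at time $k$ that have no class in common and satisfy three properties:

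(a) each chain is covered by a set admissible at $k$;

(b) each vector in a chain satisfies $|W_j|\le\Phi_j$ for all $j\le k$;

(c) for each $\ell\ge1$, exactly $N_k(\ell)$ chains have length at least $\ell$.

At time $1$, take the chain consisting of the vector $(+)$. It is covered by $\{1\}$.

Given the collection at time $k$, split each chain by Lemma 2. Then use Lemma 1 to shorten to length $b_{k+1}$ every new chain that is longer than $b_{k+1}$.

Each resulting chain is covered by a set $C'\subseteq C\cup\{k+1\}$, where $C$ is admissible at $k$ and $|C'|\le b_{k+1}$. The set $C'$ inherits the first $k$ budget constraints from $C$, so it is admissible at $k+1$. This proves (a). Property (b) is inherited for $j\le k$, and follows from (4) for $j=k+1$.

After splitting, the number of chains of length at least $\ell$ is $N_k(\ell-1)+N_k(\ell+1)$ if $\ell\ge2$, and $N_k(1)+N_k(2)$ if $\ell=1$. Shortening preserves this number for $\ell\le b_{k+1}$ and makes it zero for larger $\ell$. This is recursion (2), so (c) holds.

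The chains at time $n$ therefore contain $\sum_{\ell\ge1}N_n(\ell)=2^{n-1}\pi(b)$ classes. By (b), the inequality follows.

For $a=(\frac12,1,\dots,1)$ we have $\Phi_k\le b_k$. Moreover, $|W_k|=|\frac12+\xi_1\xi_2+\dots+\xi_1\xi_k|$, so the sequence $(|W_k|)$ has the law of $(|S_{k-1}+\frac12|)$. The probability is thus at most $\pi(b)$. □

A backorder involves only one of the two boundaries. We use Harris's inequality [12]: if $A$ is an increasing and $B$ a decreasing event of independent signs, then $P(A\cap B)\le P(A)P(B)$.

**Corollary 1.** $P(W_k\le\Phi_k\text{ for all }k\le n)\ge\sqrt{\pi(b)}$.

*Proof.* This event is decreasing. The event $\{W_k\ge-\Phi_k\text{ for all }k\le n\}$ is increasing and has the same probability. Their intersection has probability at least $\pi(b)$. □

*Remark.* Take $b_j=j$ for $j<n$. Then $\Phi_n$ is the sum of the $b_n$ largest weights (all of them if $b_n\ge n$), and symmetry gives the sharp single-date bound
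$$P(W_n>\Phi_n)\le\tfrac12P\big(|S_{n-1}+\tfrac12|>b_n\big). \tag{5}$$
This special case also follows from Katona's theorem [15], because any two violating sign vectors share more than $b_n$ plus signs.

### 4.4 Application to the Fluid Model

From now on,
$$b_k=\lfloor\Gamma(t_k)/\delta\rfloor,\qquad b_k^+=\lfloor\Gamma(t_k)/\delta+\tfrac12\rfloor.$$

**Lemma 3.** *Let $w\ge0$ be bounded and measurable, and let $a_k=\int_{t_{k-1}}^{t_k}w$. Then $\Phi_k\le J^*[w](t_k)$.*

*Proof.* Let $C$ be admissible at $k$, and let $\zeta$ be the indicator of the periods in $C$. Consider $s$ in period $j\le k$. If $j\in C$, then
$$\int_0^s\zeta\le\delta b_j-(t_j-s)\le\Gamma(t_j)-(t_j-s)\le\Gamma(s).$$
If $j\notin C$, then $\int_0^s\zeta=\int_0^{t_{j-1}}\zeta\le\Gamma(t_{j-1})\le\Gamma(s)$. So $\zeta$ is feasible, and its value is $a(C)$. □

**Theorem 2.** *Under Assumptions 1 and 2,*
$$\pi(b)\le Q_n(\Gamma)\le\pi(b^+),\qquad \frac{1-\pi(b^+)}2\le R_n(\Gamma)\le1-\sqrt{\pi(b)}.$$
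*In particular, suppose that every $\Gamma(t_k)$ is a multiple of $\delta$, and put $\rho=(1-\pi(b))/2$. Then*
$$Q_n(\Gamma)=\pi(b)\qquad\text{and}\qquad \rho\le R_n(\Gamma)\le1-\sqrt{1-2\rho}=\rho+O(\rho^2).$$
*All of these statements remain true when $J$ replaces $J^*$.*

*Proof.* Condition on $m$, and apply Lemma 3 with $w=\hat\alpha m$. Then $X(t_k)=W_k$. Suppose that $W_k\le\Phi_k$ for all $k$, and let $t$ lie in period $k$. If $\xi_k=1$, then (3) gives
$$X(t)=W_k-\int_t^{t_k}w\le J^*[w](t_k)-\int_t^{t_k}w\le J^*[w](t).$$
If $\xi_k=-1$, then
$$X(t)\le X(t_{k-1})\le J^*[w](t_{k-1})\le J^*[w](t).$$
Hence $X\le J^*[w]\le J^*\le J$ on all of $[0,T]$. The same argument applies to $-X$. Theorem 1 and Corollary 1 now give the lower bound on $Q_n$ and the upper bound on $R_n$.

For the other two bounds, take $\hat\alpha$ constant, say $\hat\alpha=1$ after scaling. Let $m=\frac12$ in the first period and $m=1$ afterwards. Then $J^*=J=G\le\Gamma$, and $(|X(t_k)|/\delta)$ has the law of $(|S_{k-1}+\frac12|)$.

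A half-integer is at most $\Gamma(t_k)/\delta$ exactly when it is at most $b_k^+$. Thus $X$ leaves the band with probability at least $1-\pi(b^+)$. By symmetry, it crosses the upper boundary with probability at least half of this. □

For instance, $\rho=5\%$ places the worst-case backorder probability between $5\%$ and $5.14\%$.

*Remark.* The stock $J-J^*$ can be large by Proposition 1. It may reduce the risk for a particular $\hat\alpha$, but for integer budgets it leaves $Q_n$ unchanged. With several products, the backorder bounds add. If the products' deviations are independent, the probabilities of no backorder multiply.

## 5 More General Demand Noise

### 5.1 Dependent and Asymmetric Deviations

We now keep $\hat\alpha$ fixed but drop symmetry and independence. Let
$$a_k=\int_{t_{k-1}}^{t_k}\hat\alpha,\qquad M=\max_k a_k,\qquad \Delta_k=X(t_k)-X(t_{k-1}).$$
Then $|\Delta_k|\le a_k$ and $M\le\delta\sup\hat\alpha$.

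**Assumption 3.** The process $z$ is measurable and takes values in $[-1,1]$. For some filtration $(\mathcal H_k)$, each $\Delta_k$ is $\mathcal H_k$-measurable and $E[\Delta_k\mid\mathcal H_{k-1}]\le0$.

The following lemma compares such noise with random signs. It uses the convexity principle behind Hoeffding-type inequalities (see [3]), applied to a value function for the barrier problem.

**Lemma 4.** *Let $0=B_0\le B_1\le\dots\le B_n$. Under Assumption 3,*
$$P\big(X(t_k)\le B_k+M\text{ for all }k\le n\big)\ \ge\ P\big(W_k\le B_k\text{ for all }k\le n\big).$$

*Proof.* We construct concave nonincreasing functions $v_k\le1$ on the real line such that
$$v_k(x)=s_k(B_k+M-x)\qquad\text{for }x\ge B_k,$$
with $s_k\ge0$. Start from $v_n(x)=\min\{1,(B_n+M-x)/M\}$. Given $v_{k+1}$, abbreviate $v=v_{k+1}$, $s=s_{k+1}$, $B=B_{k+1}$ and $a=a_{k+1}$. Put
$$f_k(x)=\tfrac12\big(v(x-a)+v(x+a)\big).$$
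Define $v_k=f_k$ on $(-\infty,B_k]$, and $s_k=f_k(B_k)/M$.

Since $a\le M$ and $v$ is affine on $[B,\infty)$, we have $f_k(B+M)=0$. Hence $f_k\ge0$ on $(-\infty,B_k+M]$, and $s_k\ge0$. Concavity of $f_k$ then gives
$$v_k\le f_k\qquad\text{on }(-\infty,B_k+M]. \tag{6}$$

It remains to check that $v_k$ is concave at $B_k$. Let primes denote right derivatives, so that $v'\ge-s$ everywhere. We have $v(B+a)+Mv'(B+a)=-sa$. By the tangent inequality at $B-a$,
$$v(B-a)+Mv'(B-a)\ge v(B)+(M-a)v'(B-a)\ge sM-(M-a)s=sa.$$
Averaging gives $f_k(B)+Mf_k'(B)\ge0$. The function $f_k+Mf_k'$ is nonincreasing, so $f_k'(B_k)\ge-s_k$. Thus $v_k$ is concave, and the construction is complete.

On $[x-a,x+a]$, the function $v$ lies above its chord, whose slope is nonpositive. Therefore
$$E\big[v_{k+1}(X(t_{k+1}))\mid\mathcal H_k\big]\ge f_k(X(t_k)).$$
Stop the process at the first $k$ with $X(t_k)>B_k+M$, or at $n$ if there is none. By (6), the stopped process $v_k(X(t_k))$ is a submartingale. Its final value is at most $0$ after a crossing and at most $1$ otherwise. The left-hand probability in the lemma is thus at least $v_0(0)$.

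Next, stop $W$ at the first $k$ with $W_k>B_k$, or at $n$. The stopped process $v_k(W_k)$ is a martingale. At a crossing, $W_k\le B_{k-1}+a_k\le B_k+M$, so $v_k(W_k)\ge0$. Without a crossing, the final value is $1$. Hence $v_0(0)$ is at least the right-hand probability. □

**Theorem 3.** *Under Assumptions 1 and 3, a plan with $I(t)\ge J^*(t)+2M$ for all $t$ has no backorder on $[0,T]$ with probability at least $\sqrt{\pi(b)}$.*

*Proof.* Take $B_k=J^*(t_k)$, which is nondecreasing by (3) and at least $\Phi_k$ by Lemma 3. By Lemma 4 and Corollary 1, with probability at least $\sqrt{\pi(b)}$ we have $X(t_k)\le J^*(t_k)+M$ for all $k$. On this event, for $t$ in period $k$,
$$X(t)\le X(t_{k-1})+M\le J^*(t_{k-1})+2M\le J^*(t)+2M.\qquad\square$$

When $\hat\alpha$ is constant, the margin $2M$ corresponds to two periods of budget. For integer budgets, the example in Theorem 2 shows that the backorder probability can still be at least $(1-\pi(b+2))/2$, where $2$ is added to each $b_k$.

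### 5.2 Half-Lengths That React to Demand

Theorem 3 lets the noise react to the past within fixed intervals. The situation is different if the intervals themselves react and the protection level is recomputed from them. The construction below resembles the bisection attack on random sampling of Ben-Eliezer and Yogev [2].

**Proposition 2.** *In Section 4.1, let each $a_k>0$ be a function of $\xi_1,\dots,\xi_{k-1}$. The maximum, over all such rules, of $P(W_k>\Phi_k\text{ for some }k\le n)$ equals*
$$P\big((k+S_k)/2>b_k\text{ for some }k\le n\big).$$

*Proof.* Let $A_k$ and $D_k$ be the sets of periods up to $k$ with plus and minus signs, respectively. Then $|A_k|=(k+S_k)/2$. If $A_k$ is admissible at $k$, then $W_k\le a(A_k)\le\Phi_k$. This proves the upper bound.

For the converse, let $a_k=(2n+1)^{e_k}$, where $e_k=-\sum_{j<k}\xi_j2^{n-j}$. For $k>j$, the integer $e_k-e_j$ has the sign of $-\xi_j$. Hence every weight with a plus sign is at least $2n+1$ times every weight with a minus sign.

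If $A_k$ is not admissible, each admissible set $C$ omits some $i\in A_k$. Then $W_k-a(C)\ge a_i-2a(D_k)>0$. □

Thus a budget with $b_n\le gn$ and $g<\frac12$ can then fail with probability tending to one, although the construction needs an enormous range of weights. In particular, Theorem 1 cannot follow from a martingale argument that applies equally to predictable weights.

## 6 Choice of the Budget and Numerical Results

### 6.1 Linear Budgets and Long Horizons

The computations in [1] use $\Gamma(t)=c+gt$, with $c\ge0$ and $0<g<1$. Let $\theta$ be the positive root of $\log\cosh\theta=g\theta$.

**Proposition 3.** *For this budget, $R_n(\Gamma)\le\frac52e^{-\theta c/\delta}$ for every $n$. For fixed $\delta$, we also have $\sup_nR_n(\Gamma)\ge e^{-\theta(c/\delta+1)}$.*

*Proof.* The martingale $\cosh\big(\theta(S_{k-1}+\frac12)\big)e^{-g\theta(k-1)}$ starts at $\cosh(\theta/2)$. If $|S_{k-1}+\frac12|>b_k$, then
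$$|S_{k-1}+\tfrac12|\ge b_k+\tfrac12>c/\delta+gk-\tfrac12,$$
so the martingale is at least $\frac12e^{\theta c/\delta-\theta/2}\cosh\theta$. The maximal inequality for nonnegative martingales gives
$$R_n(\Gamma)\le1-\pi(b)\le\frac{1+e^\theta}{\cosh\theta}\,e^{-\theta c/\delta}\le\frac52e^{-\theta c/\delta}.$$

For the lower bound, take $\hat\alpha=m=1$. The martingale $e^{\theta(S_k-gk)}$ has mean one and tends to zero almost surely. Stopped at the first $k$ with $S_k>c/\delta+gk$, it is bounded by $e^{\theta(c/\delta+1)}$. Optional stopping completes the proof. □

Budgets that grow much more slowly also protect an unbounded horizon. We use the test of Erdős [11]. If $\varphi$ is positive and eventually nondecreasing, then $S_k>\sqrt k\,\varphi(k)$ occurs infinitely often with probability $0$ or $1$, according as
$$\sum_k\frac{\varphi(k)}k\,e^{-\varphi(k)^2/2} \tag{7}$$
converges or diverges.

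**Proposition 4.** *Fix $\delta$, and let $\Gamma$ satisfy Assumption 1 on $[0,\infty)$. Suppose that $\varphi(k)=\Gamma(t_k)/(\delta\sqrt k)$ is positive and eventually nondecreasing. If (7) converges, then $\sup_nR_n(\Gamma+c)\to0$ as $c\to\infty$. If it diverges, then $\sup_nR_n(\Gamma+c)=1$ for every $c\ge0$.*

*Proof.* In the convergent case, $Z=\sup_{k\ge1}(|S_k|-\sqrt k\varphi(k))$ is finite almost surely. We have $|S_{k-1}+\frac12|\le|S_k|+\frac32$, and rounding loses less than one unit of budget. So for the budget $\Gamma+c$ and every $n$,
$$\pi(b)\ge P(Z\le c/\delta-\tfrac52).$$
Theorem 2 gives the claim.

In the divergent case, $S_k>\sqrt k\varphi(k)$ infinitely often, even given that the first $j$ signs are negative. Reversing these signs shows that $S_k>\sqrt k\varphi(k)+2j$ infinitely often with positive probability. By the Hewitt–Savage zero–one law, that probability is one. Take $2j\ge c/\delta$ and $\hat\alpha=m=1$. □

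Thus no budget of order $\sqrt t$ protects an unbounded horizon. For any $\eta>0$, a budget equal to $\sqrt{(2+\eta)\,\delta t\log\log(t/\delta)}$ for large $t$ does so once a constant is added, uniformly over all half-lengths.

### 6.2 Results

First take $n=10$, $\delta=1$, and let $\Gamma$ interpolate linearly between $\Gamma(0)=0$ and the values
$$b=(1,2,3,4,4,5,5,5,6,6).$$
Recursion (2) gives $N_{10}=(125,121,83,70,33,18)$. Hence $Q_{10}=450/512$ and
$$31/512\le R_{10}\le32/512.$$
Summing the sharp single-date bounds (5) for the level $J$ gives only $70/512$.

Table 1 applies Proposition 3 to the six budgets of [1], with $T=10$. The period length $\delta=0.1$ is our choice. The cumulative budgets $\int_0^TG$ and the objective values are taken from [1].

| Scenario | $\Gamma(t)$ | $\int_0^TG$ | Objective value | $\theta c$ | Backorder bound per product |
|---|---|---|---|---|---|
| 1 | $1+0.8t$ | 47.5 | 1693.5 | 3.461 | $2.4\times10^{-15}$ |
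| 2 | $1+0.5t$ | 34.0 | 1791.5 | 1.219 | $1.3\times10^{-5}$ |
| 3 | $1+0.2t$ | 19.4 | 1928.7 | 0.411 | $0.041$ |
| 4 | $0.5+0.8t$ | 44.4 | 1707.7 | 1.730 | $7.7\times10^{-8}$ |
| 5 | $0.5+0.5t$ | 29.8 | 1812.7 | 0.609 | $5.7\times10^{-3}$ |
| 6 | $0.5+0.2t$ | 14.8 | 1972.3 | 0.206 | $0.33$ |

*Table 1: Upper bounds on the probability of a backorder over the whole horizon.*

In [1], the cumulative effective budget is proposed as an overall measure of uncertainty. It orders these six scenarios as $\theta c$ does, but it does not measure protection in general. The budget $\Gamma(t)=0.9t$ has cumulative value $45$, more than twice that of scenario 3. Yet $R_n\ge\frac12$ for every $\delta$, because a full positive deviation in the first period already exceeds the protection level.

## 7 Conclusion

Under symmetric noise and with integer budgets, the worst-case probability of staying within the robust band over the whole horizon is exactly a survival probability of a simple random walk. The worst case has a constant half-length. As a result, a budget function can be calibrated through recursion (2) without knowing the half-lengths or the magnitudes, and the lower protection level $J^*$ carries the same guarantee as $J$. A small additional stock extends the backorder bound to martingale noise.

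We have not determined the one-sided probability $R_n$ exactly. For integer budgets, our bounds on it differ by a term of order $\rho^2$. For fractional budgets, the bounds on both $Q_n$ and $R_n$ also involve rounding by at most one period.
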